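\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}_\lambda}
\newcommand{\cE}{\mathcal{E}_\lambda}
\newcommand{\cS}{\mathcal{S}_\lambda}
\newcommand{\cT}{\mathcal{T}_\lambda}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Density regression for counts with offsets:\\ minimax rates for stationary processes on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\emph{Abstract}\end{center}
We study density regression for a count recorded over an exposure, or offset, that differs between units. No parametric kernel is assumed. Given the covariates, the count is the number of points of an arbitrary stationary point process in an interval whose length is the offset. Suppose that the counts are at most a sufficiently large number $\lambda$, that their distribution is $\beta$-H\"older in $p$ covariates, that the offsets lie in a compact interval of positive numbers, and that the design density is bounded above and below. We show that the minimax risk in total variation, averaged over the design, is
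\[
\min\big\{1,\ (\lambda/n)^{\beta/(4\beta+p)},\ (\lambda^{7/4}/n)^{2\beta/(5\beta+2p)}\big\}
\]
up to a factor of order $\log^2n$. Without covariates, a fixed accuracy over the whole range of offsets therefore takes about $\lambda$ observations, as it does at a single offset, whereas order $\lambda^2$ are needed without stationarity. One estimator, which is not computationally practical, attains the rate for all $\beta$ and $\lambda$. We also show that latent variable mixtures with Poisson, negative binomial or generalised Poisson cut-points miss some stationary processes by a distance that tends to one as $\lambda$ grows.

\section{Introduction}

This paper is about estimating the conditional probability mass function (pmf) $f(y|x,h)$ of a count $y$, given covariates $x$ and an offset $h$. The offset records how long the counting went on, for instance the follow-up time of a patient or the length of a trawl. A model for the mean deals with it by making the mean proportional to $h$. Density regression must say how the whole pmf changes with $h$, and this is usually left to a parametric kernel.

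A flexible model of this kind was proposed by \citet{P16}, building on \citet{PRB}. A latent continuous variable and the covariates follow a Dirichlet process mixture, and the count is obtained by cutting the latent variable at the points $\Phi^{-1}\{F(y;h,\xi)\}$. The cut-points are modelled in this way in order to admit offsets. That paper compares Poisson, negative binomial and generalised Poisson choices of $F$ by simulation. It proves weak consistency, without varying offsets, when the truth is itself a mixture of the chosen kernel. Two questions remain. Is any of these kernels flexible enough once the offsets vary? And how many observations does it cost to use no kernel at all?

Existing theory does not answer them. Mixtures of rounded kernels have large support \citep{CD11}, and adaptive rates are known for conditional densities \citep{NP17} and for discrete-continuous distributions \citep{NP22}. To apply such rates one has to treat $h$ as one more covariate and assume smoothness in it. \citet{F26} obtains minimax rates that depend on a common exposure, within the mixed Poisson model. Isotonic distributional regression \citep{MD20,HZG} needs no kernel, but it would use only the fact that the count increases stochastically with $h$.

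An offset carries more information than that. Making the mean proportional to $h$ is justified when the events form a stationary process, and we take stationarity as the entire model for the offset. It allows over-dispersion, under-dispersion, clustering and unobserved heterogeneity. One consequence is classical: by the Palm--Khinchin equations \citep[Section 3.4]{DV}, the probability of a zero count is convex in $h$. For presence--absence data this leads to the concave current status problem, where the rate is $n^{-2/5}$ up to logarithms \citep{DFJ}. To our knowledge, the minimax rate for the whole pmf, and its dependence on the size of the counts, has not been determined before.

We find this rate, up to logarithms, jointly in the sample size $n$, the largest count $\lambda$ and the smoothness in the covariates. The upper bound needs a bounded design density. The lower bound also needs the density and the offsets to be bounded away from zero, and $\lambda$ to exceed a constant. Without covariates the rate is $(\lambda/n)^{1/4}$ for $\lambda\le n\le\lambda^3$ and $\lambda^{7/10}n^{-2/5}$ for $n\ge\lambda^3$.

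The first regime is the unexpected one. A pmf on $\lambda$ values takes about $\lambda$ observations to learn, and it can change completely when $h$ moves by $2/\lambda$. This suggests that $\lambda^2$ observations are needed, and we show that without stationarity they are. With stationarity, $\lambda$ times a power of $\log\lambda$ is enough. The reason is that $f$, as a function of $(h,y)$, is a mixture of autocorrelations of graphs of counting functions. We bound the entropy of such mixtures with the chaining method that \citet{RV08} developed for sparse Fourier reconstruction. Covering problems for autocorrelations also arise in additive combinatorics; see \citet{AP25}.

The answer to the first question is negative. For each of the three kernels, and for large $\lambda$, some stationary process is at total variation distance close to one from the whole model. This holds for every latent distribution and hence for every prior.

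Section~\ref{method} sets out the model and the estimator. Section~\ref{rates} states the minimax results, Section~\ref{cut} treats modelled cut-points, and Section~\ref{disc} discusses what is left open. The proofs are in the three appendices.

\section{Methodology}\label{method}

\subsection{Model specification}

We observe $n\ge2$ independent copies of $(X,H,Y)$. The covariates $X$ lie in $\mathcal X=[0,1]^p$, where $p=0$ is allowed. The offset $H$ lies in $I=[h_0,1]$, $0\le h_0<1$, so the largest offset is the unit of length. The count $Y$ has conditional pmf $f_0(y|x,h)$ on $\mathbb N_0=\{0,1,\ldots\}$.

For each $x$, let $N_x$ be a point process on the line, that is, a random counting measure that is finite on bounded sets. Points may coincide. Let $U\sim\mathrm U(0,1)$ be independent of $N_x$. The model is
\begin{equation}\label{model}
f_0(y|x,h)=\Pr\{N_x(U,U+h]=y\}.
\end{equation}
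If $N_x$ is stationary, this is just $\Pr\{N_x(0,h]=y\}$. The form (\ref{model}) also covers an arbitrary process observed through a window placed uniformly at random. In both cases the law of the process may depend on $x$ but not on $h$.

Model (\ref{model}) is a mixture whose kernel is indexed by a path. For a positive integer $\lambda$ and a nondecreasing right-continuous function $\gamma:[0,2]\to\{0,\ldots,2\lambda\}$, put
\begin{equation}\label{kernel}
k_\gamma(h,y)=\int_0^1\one\{\gamma(s+h)-\gamma(s)=y\}\,ds.
\end{equation}
Let $\cC$ be the set of all mixtures of these kernels, and write $\|u\|_1=\int_I\sum_y|u(h,y)|\,dh$. Taking $\gamma(s)=\min\{N_x(0,s],2\lambda\}$ shows that, for every $x$,
\begin{equation}\label{tail}
\inf_{u\in\cC}\|f_0(\cdot|x,\cdot)-u\|_1\le2\tau(\lambda),\qquad
\tau(\lambda)=\sup_x\Pr\{N_x(0,2]>2\lambda\}.
\end{equation}

\subsection{Estimator specification}\label{est}

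We first build a finite list of candidates. For each $(\lambda,t,B,o)\in\{1,\ldots,n\}^4$, take a smallest $1/t$-net of $(\cC,\|\cdot\|_1)$. Split $\mathcal X$ into $B^p$ equal cubes and place a regular grid of $o^p$ nodes inside each. Assign an element of the net to every node, and interpolate in $x$ on each cube by polynomials of degree less than $o$ in each coordinate. Finally, take the positive part and normalise it to a pmf in $y$, using a point mass at zero where the positive part vanishes.

Call the resulting conditional pmfs $f_1,f_2,\ldots$. Give them prior weights $\pi_j$ by choosing $(\lambda,t,B,o)$ uniformly and then the assignment uniformly, and put $w_j=\{2\log(1/\pi_j)/n\}^{1/2}$.

We select a candidate by a penalised form of the minimum distance method \citep{Y85,DL01}. Let $s_{jl}=\frac12\sign(f_j-f_l)$ and
\[
T_{jl}=\frac1n\sum_{i=1}^n\Big\{\sum_ys_{jl}(y|X_i,H_i)f_j(y|X_i,H_i)-s_{jl}(Y_i|X_i,H_i)\Big\}.
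\]
The estimator is $\hat f=f_{\hat\jmath}$, where $\hat\jmath$ minimises
\begin{equation}\label{crit}
\max_l(T_{jl}-w_l)+w_j.
\end{equation}
It does not use the design density, the smoothness or a bound on the counts.

\section{Minimax rates}\label{rates}

The loss is the total variation distance averaged over the design,
\[
d(f,f')=\tfrac12\,\E\sum_y|f(y|X,H)-f'(y|X,H)|.
\]
Fix $\beta,A>0$. We use the following conditions.
\begin{enumerate}
\item[$C_1$:] $f_0$ has the form (\ref{model}).
\item[$C_2$:] $(X,H)$ has a density $g\le\bar g$ on $\mathcal X\times I$.
\item[$C_3$:] For every measurable $\phi:I\times\mathbb N_0\to[-1,1]$, the function $x\mapsto\int_I\sum_y\phi(h,y)f_0(y|x,h)\,dh$ is $\lceil\beta\rceil-1$ times continuously differentiable. Its derivatives of that order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$.
\end{enumerate}
For $\beta\le1$, condition $C_3$ is H\"older continuity of $x\mapsto f_0(\cdot|x,\cdot)$ in $\|\cdot\|_1$. For $p=0$ it is empty. Nothing is assumed about smoothness in $h$ or $y$. Define
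\begin{align*}
\cE(\epsilon)&=\min\{\lambda\epsilon^{-2},\ \lambda^{7/4}\epsilon^{-1/2}\},\\
r_n(\lambda)&=\min\big\{1,\ (\lambda/n)^{\beta/(4\beta+p)},\ (\lambda^{7/4}/n)^{2\beta/(5\beta+2p)}\big\}.
\end{align*}
Then $r=r_n(\lambda)$ satisfies
\begin{equation}\label{balance}
nr^{2+p/\beta}\le\cE(r),\quad\text{with equality if }r<1.
\end{equation}

Let $\cN(\epsilon,\mathcal V,\|\cdot\|)$ be the least number of $\epsilon$-balls with centres in $\mathcal V$ that cover $\mathcal V$. The Gaussian width of a bounded subset of Euclidean space is $W(\mathcal V)=\E\sup_{v\in\mathcal V}\langle\zeta,v\rangle$, where $\zeta$ is standard normal. We rely on the inequalities of Sudakov and Dudley \citep[Chapters 7 and 8]{V18}.

\medskip\noindent\textbf{Theorem} (Sudakov, Dudley): There are absolute constants $c,C>0$ such that, for every $\epsilon>0$,
\[
c\,\epsilon\sqrt{\log\cN(\epsilon,\mathcal V,\|\cdot\|_2)}\le W(\mathcal V)\le C\int_0^\infty\sqrt{\log\cN(\eta,\mathcal V,\|\cdot\|_2)}\,d\eta.
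\]

The upper bound rests on the following estimate of the size of the model.

\begin{proposition}\label{entropy}
There is an absolute constant $C$ such that, for all $\lambda\ge1$ and $0<\epsilon\le1$,
\[
\log\cN(\epsilon,\cC,\|\cdot\|_1)\le C\,\cE(\epsilon)\log^4(2\lambda/\epsilon).
\]
\end{proposition}

\begin{theorem}\label{upper}
Under $C_1$--$C_3$, the estimator of Section~\ref{est} satisfies
\[
\E\,d(\hat f,f_0)\le C\inf_{\lambda\ge1}\big\{r_n(\lambda)\log^2n+\tau(\lambda)\big\},
\]
where $C$ depends only on $p,\beta,A$ and $\bar g$.
\end{theorem}

Theorem~\ref{upper} does not require bounded counts. For the converse, let $\cS$ be the set of $f_0$ that satisfy $C_1$ and $C_3$ with every $N_x$ stationary and $N_x(0,1]\le\lambda$ almost surely. On this set $\tau(\lambda)=0$.

\begin{theorem}\label{lower}
Suppose that $h_0>0$ and $0<\underline g\le g\le\bar g$. There are $\lambda_0$, depending only on $h_0$, and $c>0$, depending only on $h_0,p,\beta,A,\underline g,\bar g$, such that for all $\lambda\ge\lambda_0$ and all $n$,
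\[
\inf_{\tilde f}\sup_{f_0\in\cS}\E\,d(\tilde f,f_0)\ge c\,r_n(\lambda).
\]
The infimum is over all estimators, including those that know $g$, $\beta$ and $\lambda$.
\end{theorem}

Under these conditions the two theorems give the minimax risk over $\cS$ within a factor of order $\log^2n$, uniformly in $n$ and $\lambda$. The regime changes at $n=\lambda^{3+p/(2\beta)}$, where $r_n(\lambda)=\lambda^{-1/2}$. The processes used for the lower bound are mixtures of perturbed lattices, which have no coincident points.

To see what stationarity contributes, let $\cT$ be the set of pmfs $\Pr\{N_x(0,h]=y\}$ that satisfy $C_3$, where $N_x$ is now any point process with $N_x(0,1]\le\lambda$. These pmfs still increase stochastically with $h$.

\begin{proposition}\label{mono}
Under the conditions of Theorem~\ref{lower},
\[
\inf_{\tilde f}\sup_{f_0\in\cT}\E\,d(\tilde f,f_0)\ge c\min\big\{1,(\lambda^2/n)^{\beta/(3\beta+p)}\big\}.
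\]
\end{proposition}

Table~\ref{tab} restates the results as sample sizes. Proposition~\ref{entropy} and Theorem~\ref{upper} are proved in Appendix I, and the two lower bounds in Appendix II.

\begin{table}[ht]
\caption{\label{tab}Order of the sample size needed for a small risk $\epsilon$, ignoring logarithms, when $p=0$. The first row is classical \citep{HJW}. The others hold under the conditions of Theorem~\ref{lower}.}
\centering
\begin{tabular}{ll}
Problem&Sample size\\ \midrule
One common offset&$\lambda\epsilon^{-2}$\\
Varying offsets, stationary process&$\min\{\lambda\epsilon^{-4},\ \lambda^{7/4}\epsilon^{-5/2}\}$\\
Varying offsets, arbitrary process&at least $\lambda^2\epsilon^{-3}$\\ \bottomrule
\end{tabular}
\end{table}

\section{Modelled cut-points}\label{cut}

Let $F(y;h,\xi)$ be a family of distribution functions on $\mathbb N_0$, measurable in $(h,\xi)$. Its quantile curves are
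\[
Q(h;u,\xi)=\min\{y:F(y;h,\xi)\ge u\},\qquad0<u<1.
\]
Cutting a latent variable $Y^*$ at the points $\Phi^{-1}\{F(y;h,\xi)\}$ amounts to setting $Y=Q\{h;\Phi(Y^*),\xi\}$. In the model of \citet{P16} the law of $(Y^*,\xi,X)$ does not involve the offset. Every conditional pmf of that model therefore has the form
\begin{equation}\label{cutmodel}
f(y|x,h)=\int\one\{Q(h;u,\xi)=y\}\,dP_x(u,\xi).
\end{equation}
Let $\mathcal M_F$ be the set of all pmfs (\ref{cutmodel}), with $P_x$ unrestricted. It contains all covariate-dependent mixtures of $F$ and is closed under averaging. At any one offset it contains every pmf, even with Poisson cut-points. Any restriction thus comes from the variation of the offsets.

Say that $F$ has \emph{complexity at most $V\ge1$ at level $\lambda$} if there is a class $\mathcal G$ of functions $G:(0,1]\to\{0,\ldots,\lambda\}$ with two properties. First, each curve $\min\{Q(\cdot;u,\xi),\lambda\}$ is uniformly within one of some $G\in\mathcal G$. Second, the subsets $\{(h,y):G(h)\le y\}$ of $(0,1]\times\{0,\ldots,\lambda\}$ have Vapnik--Chervonenkis (VC) dimension at most $V$.

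To bound $V$ we use a result of \citet{KM97}. A Pfaffian chain is a finite list of smooth functions such that every partial derivative of each is a polynomial in the coordinates, that function and the earlier ones.

\medskip\noindent\textbf{Theorem} (Karpinski, Macintyre): Fix a Pfaffian chain on $\mathbb R^{a+b}$. Consider a family of subsets of $\mathbb R^a$, indexed by $\mathbb R^b$, that is defined by a Boolean combination of at most $s$ equations and inequalities between polynomials of degree at most $s$ in the coordinates and the chain. Its VC dimension is at most $C\log(2s)$, where $C$ depends only on $b$ and the chain.

\begin{theorem}\label{nogo}
Assume $C_2$, and let $F$ have complexity at most $V$ at level $\lambda$. There is an $f_0\in\cS$, not depending on $x$, such that
\[
\inf_{f\in\mathcal M_F}d(f,f_0)\ge1-C\bar gV^2\lambda^{-1/4},
\]
where $C$ is an absolute constant. For all large $\lambda$, the Poisson, negative binomial and generalised Poisson families of \citet{P16} have complexity at most $C\log\lambda$ at level $\lambda$. This includes the truncated and renormalised under-dispersed case.
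\end{theorem}

For these families and large $\lambda$, every posterior draw and the posterior mean are at distance nearly one from this $f_0$, whatever the prior and the sample size. The consistency result of \citet{P16} is not contradicted, since it assumes that the truth is a mixture of the kernel. The proof is in Appendix III.

\section{Discussion}\label{disc}

Under the design conditions above, stationarity is enough for density regression with offsets. At a fixed accuracy it costs only logarithmically more than estimating one unrestricted pmf. The three standard kernels, on the other hand, exclude some stationary processes even after nonparametric mixing.

The results have limits. The estimator searches exponentially many candidates, and we do not know whether a polynomial time method works when $n$ is close to $\lambda$. We have not proved a posterior contraction theorem; mixtures of the path kernel (\ref{kernel}) are natural candidates for one. The loss averages over the offsets and gives no guarantee at a prescribed offset. Finally, the windows are intervals. This covers time at risk and transects of fixed width, but the Fourier factorisation below does not apply to regions that grow in several directions.

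\section{Appendix I}

Vectors in $\mathbb C^\Lambda$ are multiplied coordinatewise, and $\mathbb C^\Lambda$ is identified with $\mathbb R^{2|\Lambda|}$. The proof of the first lemma follows \citet{RV08}, who combine Maurey's sampling argument with Dudley's inequality.

\begin{lemma}\label{chain}
Let $E\subset\mathbb C^\Lambda$ satisfy $\|e\|_\infty\le1$ for all $e\in E$, and let $Z\ge\max(3,|\Lambda|,|E|)$ be finite. For $\kappa,\sigma>0$ put $\mathcal U=\{u\in\kappa\conv E:\|u\|_2\le\sigma\}$ and $\mathcal V=\{\bar uv:u,v\in\mathcal U\}$. Then
\[
\log\cN(\epsilon,\conv\mathcal V,\|\cdot\|_2)\le C\kappa^2\sigma^2\epsilon^{-2}\log^4Z.
\]
\end{lemma}

\begin{proof}
Each $u\in\mathcal U$ is the mean of a random element of $\kappa E$. By Hoeffding's inequality and a union bound over $\Lambda$, the average of $t$ independent copies is within $C\kappa(\log Z/t)^{1/2}$ of $u$ in $\|\cdot\|_\infty$ with positive probability. There are at most $Z^t$ such averages. Hence $\log\cN(\eta,\mathcal U,\|\cdot\|_\infty)\le C\kappa^2\eta^{-2}\log^2Z$ for $\eta\le2\kappa$. On $\mathcal U$ we have
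\[
\|\bar uv-\bar u'v'\|_2\le\sigma(\|u-u'\|_\infty+\|v-v'\|_\infty),
\]
so $\log\cN(\eta,\mathcal V,\|\cdot\|_2)\le C\kappa^2\sigma^2\eta^{-2}\log^2Z$ for $\eta\le2\kappa\sigma$.

The set $\mathcal V$ lies in a ball of radius $\kappa\sigma$, so its entropy is also at most $2Z\log(C\kappa\sigma/\eta)$, and is zero for $\eta\ge2\kappa\sigma$. Use this bound for $\eta\le\kappa\sigma/Z$ and the previous one for larger $\eta$. Dudley's inequality gives $W(\mathcal V)\le C\kappa\sigma\log^2Z$. Since $W(\conv\mathcal V)=W(\mathcal V)$, Sudakov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{entropy}]
Put $M=2\lambda+1$, $K=\lceil M^2/\epsilon^2\rceil$ and $\ell=\log(2\lambda/\epsilon)$.

\emph{Discretisation:} Replacing $\gamma(s)$ by $\gamma(\lfloor Ks\rfloor/K)$ changes $\gamma$ on a set of length at most $M/K$. It therefore changes $k_\gamma$ by at most $4M/K\le4\epsilon$ in $\|\cdot\|_1$. From now on we consider only these grid paths.

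\emph{Factorisation:} Extend $k_\gamma$ to $h\in[-1,2)$ and $y\in\mathbb Z_M$ by
\[
k_\gamma(h,y)=\int_0^1\one\{s+h\in[0,2],\ \gamma(s+h)-\gamma(s)\equiv y\bmod M\}\,ds.
\]
For $h\in[0,1]$ the increments lie in $\{0,\ldots,M-1\}$, so this agrees with (\ref{kernel}). For $j\in\mathbb Z$ and $l\in\mathbb Z_M$ let
\[
e_{jl}(h,y)=\exp\{2\pi\ii(jh/3+ly/M)\},\qquad
\hat u(j,l)=\int_{-1}^2\sum_yu(h,y)e_{jl}(h,y)\,dh.
\]
The domain has total measure $3M$. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}\label{parseval}
\|u\|_1\le\Big(3M\int_{-1}^2\sum_y|u|^2dh\Big)^{1/2}=\|\hat u\|_2.
\end{equation}
The substitution $s'=s+h$ gives $\hat k_\gamma=\bar a_\gamma b_\gamma$, where
\[
a_\gamma(j,l)=\int_0^1e_{jl}\{s,\gamma(s)\}\,ds,\qquad b_\gamma(j,l)=\int_0^2e_{jl}\{s,\gamma(s)\}\,ds.
\]
Let $z$ stand for either factor. It is the Fourier transform of the indicator of a piece of the graph of $\gamma$, so $\|z\|_\infty\le2$ and $\|z\|_2^2\le6M$.

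Since $\gamma$ is monotone, its level sets in the range of integration are intervals $[s_y,s_{y+1})$, possibly empty, with end points on the grid. Thus, for $j\ne0$,
\begin{equation}\label{parts}
z(j,l)=\frac3{2\pi\ii j}\sum_{y=0}^{M-1}\{e_{jl}(s_{y+1},y)-e_{jl}(s_y,y)\}.
\end{equation}
Parseval's identity on $\mathbb Z_M$ gives $\sum_l|z(j,l)|^2\le M^2/j^2$. For every integer $J\ge1$ it follows that
\begin{equation}\label{high}
\sum_{|j|>J}\sum_l|z(j,l)|^2\le2M^2/J.
\end{equation}
In particular, the frequencies $|j|>K$ contribute at most $8\epsilon^2$ to $\|\hat k_\gamma\|_2^2$. By convexity the same is true for mixtures, so we may discard these frequencies.

\emph{First bound:} Let $\Lambda=\{(j,l):|j|\le K\}$. Let $E$ consist of zero and the vectors
\[
\Big(K\int_{t/K}^{(t+1)/K}e_{jl}(s,y)\,ds\Big)_{(j,l)\in\Lambda},\qquad0\le t<2K,\quad0\le y<M.
\]
On $\Lambda$ we have $z\in2\conv E$. Lemma~\ref{chain} applies with $\kappa=2$, $\sigma^2=6M$ and $\log Z\le C\ell$. It bounds the $\epsilon$-entropy of the mixtures of the $\hat k_\gamma$, restricted to $\Lambda$, by $CM\epsilon^{-2}\ell^4$.

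\emph{Second bound:} Let $J=\lceil M^{3/4}\epsilon^{-1/2}\rceil$. On the frequencies $|j|\le J$ the mixtures lie in a ball of radius $C\sqrt M$ in dimension $2(2J+1)M$. Their $\epsilon$-entropy there is at most $CJM\ell$.

On $\Lambda=\{(j,l):J<|j|\le K\}$, let $E$ consist of zero and the vectors $\pm\big(Je_{jl}(s,y)/(\ii j)\big)_{(j,l)\in\Lambda}$, with $s$ on the grid and $0\le y<M$. By (\ref{parts}), $z\in(M/J)\conv E$. By (\ref{high}), Lemma~\ref{chain} applies with $\kappa=M/J$ and $\sigma^2=2M^2/J$. The entropies of the two ranges add up to at most
\[
C(JM+M^4J^{-3}\epsilon^{-2})\ell^4\le CM^{7/4}\epsilon^{-1/2}\ell^4.
\]

By (\ref{parseval}), the better of the two bounds gives a cover of $\cC$ by $\exp\{C\cE(\epsilon)\ell^4\}$ sets of $\|\cdot\|_1$-diameter at most $C\epsilon$. Rescaling $\epsilon$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $t_{jl}=\E T_{jl}$. Then $|t_{jl}|\le d(f_j,f_0)$ and $t_{jl}+t_{lj}=d(f_j,f_l)$. Put $\Xi=\max_{j,l}(|T_{jl}-t_{jl}|-w_j-w_l)_+$. The summands of $T_{jl}$ lie in $[-1,1]$, so Hoeffding's inequality gives
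\[
\Pr(\Xi>z)\le2\sum_{j,l}\pi_j\pi_le^{-nz^2/2}=2e^{-nz^2/2},
\]
and $\E\,\Xi\le Cn^{-1/2}$. For any $j$, the criterion (\ref{crit}) at $j$ is at most $d(f_j,f_0)+2w_j+\Xi$. At $\hat\jmath$ it is at least $T_{\hat\jmath j}-w_j+w_{\hat\jmath}\ge t_{\hat\jmath j}-2w_j-\Xi$. Hence $d(\hat f,f_j)=t_{\hat\jmath j}+t_{j\hat\jmath}\le2d(f_j,f_0)+4w_j+2\Xi$, and
\begin{equation}\label{oracle}
\E\,d(\hat f,f_0)\le3d(f_j,f_0)+4w_j+Cn^{-1/2}.
\end{equation}

Fix $\lambda$ and put $r=r_n(\lambda)\ge n^{-2/5}$. The claim is trivial if $r=1$ or $n<\lceil\beta\rceil$. Otherwise $\lambda\le n$. Take $t=\lceil1/r\rceil$, $o=\lceil\beta\rceil$ and $B=\lceil r^{-1/\beta}\rceil$, with $B=1$ if $p=0$. All three are at most $n$.

The interpolation reproduces polynomials of total degree less than $o$, and the sum of the absolute values of its weights is bounded in terms of $p$ and $o$. Apply Taylor's theorem to the functions in $C_3$ and take the supremum over $\phi$. This shows that the interpolant of the true node values is within $CB^{-\beta}$ of $f_0(\cdot|x,\cdot)$ in $\|\cdot\|_1$, for every $x$. By (\ref{tail}), replacing the node values by their nearest net elements adds at most $C\{r+\tau(\lambda)\}$. Taking the positive part and normalising at most doubles the $\ell^1$ distance to any pmf.

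By $C_2$, the resulting candidate has $d(f_j,f_0)\le C\{r+\tau(\lambda)\}$. By Proposition~\ref{entropy} and (\ref{balance}),
\[
\log(1/\pi_j)\le4\log n+C(Bo)^p\cE(r)\log^4n\le Cnr^2\log^4n.
\]
So $w_j\le Cr\log^2n$, and (\ref{oracle}) gives the theorem.
\end{proof}

\section{Appendix II}

Here the constants in $\lesssim$ and $\asymp$ depend only on $h_0,p,\beta,A,\underline g,\bar g$. Fix an integer $\nu$ with $\nu h_0\ge1$ and $(\nu-2)/(\nu+1)\ge h_0$, and put $\lambda_0=6(\nu+2)/h_0$. Let $L$ be the power of two with $(\nu+2)L\le\lambda<2(\nu+2)L$. Then $Lh_0\ge3$.

Let $\rho$ range over the numbers $\nu L+4j/h_0$, $j\in\mathbb N_0$, that do not exceed $(\nu+1)L$. There are $R\asymp\lambda$ of them. The strips
\[
S_\rho=\{(h,y)\in I\times\mathbb N_0:|y-\rho h|<2\}
\]
are disjoint, and $1\le y\le\lambda h-1$ on each of them. Let $f_*\in\cS$ be the pmf of a uniformly shifted lattice whose intensity is $\mathrm U(0,\lambda)$. On the strips,
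\begin{equation}\label{floor}
f_*(y|h)=\frac1\lambda\int_0^\lambda(1-|sh-y|)_+\,ds=\frac1{\lambda h}\ge\frac1\lambda.
\end{equation}

\begin{lemma}\label{assouad}
Let $0<\delta\le1$. Suppose that for each $\rho$ there are a pmf $f_\rho(y|h)$ and $K$ functions $\psi_{\rho\alpha}$ that vanish outside disjoint subsets of $S_\rho$ and satisfy
\[
|\psi_{\rho\alpha}|\le\delta,\qquad\|\psi_{\rho\alpha}\|_1\asymp\delta/K.
\]
Suppose also that $f_\rho$ and all the functions $f_\rho+\sum_\alpha\pm\psi_{\rho\alpha}$ belong to $\cS$. If $n\delta^{2+p/\beta}\lesssim\lambda K$, the minimax risk over $\cS$ is $\gtrsim\delta$. The same holds with $\cT$ in place of $\cS$.
\end{lemma}

\begin{proof}
Let $B=\lceil\delta^{-1/\beta}\rceil$. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $(0,1)^p$, and put $\varphi_z(x)=\varphi(Bx-z)$ for $z\in\{0,\ldots,B-1\}^p$. If $p=0$, use the single constant one. For signs $v=(v_{z\rho\alpha})$ and a small constant $t\in(0,1]$, let
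\[
f_v=\frac12f_*+\frac1{2R}\sum_\rho\Big\{f_\rho+t\sum_z\varphi_z(x)\sum_\alpha v_{z\rho\alpha}\psi_{\rho\alpha}\Big\}.
\]
At each $x$ this is a convex combination of the given pmfs, so it comes from a mixture of the corresponding processes. Its H\"older constant in $C_3$ is $\lesssim t\delta B^\beta\lesssim t$. Thus $f_v$ is in the class when $t$ is small.

If $v$ and $v'$ differ in one coordinate, then $d(f_v,f_{v'})\gtrsim t\delta/(B^pRK)$. By (\ref{floor}), the $\chi^2$ divergence between the two laws of one observation is
\[
\lesssim\frac{\lambda t^2}{R^2B^p}\cdot\frac{\delta^2}K\lesssim\frac{t^2\delta^{2+p/\beta}}{\lambda K}\lesssim\frac{t^2}n.
\]
For small $t$, Pinsker's inequality shows that the two laws of the sample are within $1/2$ in total variation. The $B^pRK$ coordinates of $v$ act on disjoint sets of $(x,h,y)$. On each set, the two-point bound shows that the risk of any estimator, averaged over $v$, is at least $d(f_v,f_{v'})/4$. Summing over the sets, as in Assouad's lemma \citep[Section 2.7]{T09}, gives a risk $\gtrsim t\delta$.
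\end{proof}

Below, $\Delta(z)=\{\min(z,1-z)\}_+$, and $\one_k$ denotes the point mass at $y=k$.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $m\le L$ be a power of two and $q$ a positive integer. We verify the hypotheses of Lemma~\ref{assouad} with
\[
\delta=q^{-2}m^{-1/2},\qquad K\asymp mq.
\]
The indices are the pairs $\alpha=(l,e)$ of even integers with $0\le l\le m/2$ and $0\le e\le q/2$. Take any signs $v_\alpha$, and set $v_{l,e}=0$ for all other pairs of integers.

\emph{Construction:} Place a point at $i+D_i$ for each $i\in\mathbb Z$, where $D_i\in(0,1)$. The displacements in different periods of $\nu L$ sites are independent and identically distributed. In the period $0\le i<\nu L$, call the first $L$ sites the first block and the last $L$ sites the last block. The other sites have independent uniform displacements.

Split each block into $m$ groups of $w=L/m$ consecutive sites. The sites of a group share one displacement. It is specified by a cell $c\in\{0,\ldots,q-1\}$ and a sign $\chi$, and is drawn uniformly from the left half of $[c/q,(c+1)/q)$ if $\chi=1$ and from the right half otherwise. Therefore
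\begin{equation}\label{cdf}
\Pr(D\le u\mid c,\chi)=\min\{(qu-c)_+,1\}+\chi\,\Delta(qu-c).
\end{equation}
Write $(c_a,\chi_a)$ for the groups of the first block and $(c'_b,\chi'_b)$ for those of the last, $0\le a,b<m$. All the cells and the signs $\chi_a$ are independent and uniform. Given these, the signs $\chi'_b$ are independent with means
\[
\sin\Big(m^{-1/2}\sum_av_{b-a,\,c'_b-c_a}\,\chi_a\Big).
\]
This is a smooth version of the choice of signs behind the inequality of \citet{L30}. Finally, shift the points by a uniform amount in $[0,\nu L)$ and divide their positions by $\rho$. The process is stationary and has fewer than $\rho+2\le\lambda$ points in $(0,1]$. Call its pmf $f_{\rho,v}$, and let $f_\rho$ be the pmf obtained with $v=0$.

\emph{Pairs of displacements:} Given the cells, every sign has mean zero, so each $D_i$ is uniform. For a uniform sign, $\E e^{\ii s\chi}=\cos s$ and $\E\chi e^{\ii s\chi}=\ii\sin s$. Hence
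\[
\E(\chi_a\chi'_b\mid\text{cells})=v_{b-a,\,c'_b-c_a}\sin(m^{-1/2})\prod_{a'\ne a}\cos\big(m^{-1/2}v_{b-a',\,c'_b-c_{a'}}\big).
\]
The product lies in $[1/2,1]$ and does not depend on the signs $v_\alpha$. Let site $i$ be in group $a$ of the first block and site $i'$ in group $b$ of the last. For $u,u'\in[0,1)$ put $c=\lfloor qu\rfloor$ and $c'=\lfloor qu'\rfloor$. Using (\ref{cdf}) and averaging over the cells gives
\begin{equation}\label{cov}
\Pr(D_i\le u,D_{i'}\le u')-uu'=q^{-2}\,\theta\,v_{b-a,\,c'-c}\,\Delta(qu-c)\Delta(qu'-c'),
\end{equation}
where $\theta=\theta(a,b,c')\in[\frac13m^{-1/2},m^{-1/2}]$ does not depend on the signs $v_\alpha$.

\emph{The pmf:} Before rescaling, the window is $(\sigma,\sigma']$, with $\sigma$ uniform on $[0,\nu L)$ and $\sigma'=\sigma+\rho h$. Write $\sigma=i+u$ and $\sigma'=i'+u'$, with $i,i'$ integers and $u,u'\in[0,1)$, and put $k=i'-i$. The count is
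\[
k+\one(D_{i'}\le u')-\one(D_i\le u),
\]
which differs from $\rho h$ by less than two. For $h\in I$ we have $\rho h\ge L$, so the two ends are never in the same block. The indicators are therefore independent unless $\sigma$ is in the first block and $\sigma'$ in the last block of the same period. A covariance $s$ between them adds $s(2\cdot\one_k-\one_{k-1}-\one_{k+1})$ to the pmf of the count. By (\ref{cov}), $f_{\rho,v}=f_\rho+\sum_\alpha v_\alpha\psi_{\rho\alpha}$ on $I$, where
\[
\psi_{\rho\alpha}(h,\cdot)=\frac1{\nu Lq^2}\int\theta\,\Delta(qu-c)\Delta(qu'-c')\,(2\cdot\one_k-\one_{k-1}-\one_{k+1})\,d\sigma.
\]
The integral is over the $\sigma$ for which the ends lie in these two blocks and $(b-a,c'-c)=\alpha$.

If $\psi_{\rho,(l,e)}(h,\cdot)\ne0$, then $|\rho h-(\nu-1)L-lw|<w$, and $\rho h$ is at distance less than $1/q$ from $e/q+\mathbb Z$. These two facts determine $l$ and $e$, because both are even and $0\le e\le q/2$. So the functions $\psi_{\rho\alpha}$ vanish outside disjoint subsets of $S_\rho$.

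\emph{Size of the perturbations:} Let $\Psi(h)\ge0$ be the expression for $\psi_{\rho\alpha}$ with its last factor omitted. Since $\Delta\le1/2$, we have $\Psi\le\delta/4$. Moreover $\sum_y(y-\rho h)^2\psi_{\rho\alpha}(h,y)=-2\Psi(h)$, and $(y-\rho h)^2<4$ on $S_\rho$. Thus
\[
\Psi(h)/2\le\sum_y|\psi_{\rho\alpha}(h,y)|\le4\Psi(h)\le\delta.
\]
By the choice of $\nu$, every pair $(\sigma,\sigma')$ from the two blocks has $(\sigma'-\sigma)/\rho\in I$. The pairs with index $(l,e)$ form $(m-l)w^2(q-e)\asymp L^2q/m$ squares of side $1/q$. On each square the product of the two factors $\Delta$ integrates to $1/(16q^2)$. Since $dh=d\sigma'/\rho$,
\[
\|\psi_{\rho\alpha}\|_1\asymp\int_I\Psi\,dh\asymp\frac{\delta}{L^2}\cdot\frac{L^2q}m\cdot\frac1{q^2}=\frac\delta{mq}.
\]

\emph{Choice of $m$ and $q$:} Let $r=r_n(\lambda)$. If $r\ge L^{-1/2}$, take $q=1$ and let $m$ be the least power of two with $m\ge r^{-2}$. Otherwise take $m=L$ and $q=\lceil(r\sqrt L)^{-1/2}\rceil$. In both cases $r/4\le\delta\le r$ and $\lambda mq\gtrsim\cE(r)$. By (\ref{balance}), $n\delta^{2+p/\beta}\lesssim\lambda K$, and Lemma~\ref{assouad} applies.
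\end{proof}

\begin{proof}[Proof of Proposition~\ref{mono}]
Use the points $(i+D_i)/\rho$, $i\ge0$, with independent $D_i$ and no shift. Let $f_\rho$ correspond to uniform $D_i$. For $(\nu-1)L\le i<\nu L$, change the distribution function of $D_i$ to $u+q^{-1}\sum_{c=0}^{q-1}v_{ic}\Delta(qu-c)$, where $v_{ic}=\pm1$. When $\rho h=i+u$ with $u\in[0,1)$, the count is $i+\one(D_i\le u)$. So the pmf changes by $\sum_{i,c}v_{ic}\psi_{\rho ic}$, where
\[
\psi_{\rho ic}(h,\cdot)=q^{-1}\Delta\{q(\rho h-i)-c\}(\one_{i+1}-\one_i).
\]
These functions vanish outside disjoint subsets of $S_\rho$ and have norm $1/(2q^2\rho)$. They satisfy the hypotheses of Lemma~\ref{assouad} for $\cT$, with $\delta=1/q$ and $K=Lq$. Take $q=\lceil\max(1,n/\lambda^2)^{\beta/(3\beta+p)}\rceil$. Then $n\delta^{2+p/\beta}\le\lambda^2q\lesssim\lambda K$, as required.
\end{proof}

\section{Appendix III}

\begin{proof}[Proof of Theorem~\ref{nogo}]
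Since $\bar g\ge1$, we may assume that $\lambda$ exceeds any given absolute constant.

\emph{A random truth:} Put $m=\lfloor\lambda^{1/4}\rfloor$ and $B=\lfloor\lambda/(m+1)\rfloor$. Choose $D_1,\ldots,D_{3m}$ independently and uniformly from $\{0,\ldots,B-1\}$, and extend them periodically. For a fixed outcome $D$, place $B+D_i-D_{i-1}$ points at $i/m$, $i\in\mathbb Z$, and shift by a uniform amount in $[0,3)$. This process is stationary and has at most $\lambda$ points in $(0,1]$. For $h\in(j/m,(j+1)/m]$, $0\le j<m$, its count lies in
\[
A_D(h)=\{lB+D_{i+l}-D_i:\ l\in\{j,j+1\},\ i\in\mathbb Z_{3m}\}\subset\{0,\ldots,\lambda\}.
\]
Let $\mu(D)$ be the supremum, over the quantile curves $Q$, of the length of $\{h:Q(h)\in A_D(h)\}$. The event $Y\in A_D(H)$ has probability one under this process. By (\ref{cutmodel}) and $C_2$, it has probability at most $\bar g\mu(D)$ under any $f\in\mathcal M_F$. So it is enough to show that $\E\,\mu(D)\le CV^2/m$.

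Fix $t\in(0,1/m]$ and put $h_j=t+j/m$ for $1\le j<m$. By Sauer's lemma there are at most $\{(m-1)(\lambda+1)+1\}^V\le\lambda^{2V}$ vectors $(y_j)=(G(h_j))$ with $G\in\mathcal G$. Fix one. Call $j$ a hit if $|lB+D_{i+l}-D_i-y_j|\le1$ for some $i$ and some $l\in\{j,j+1\}$, and call the edge $\{i,i+l\}$ on $\mathbb Z_{3m}$ a witness.

An edge determines $l$, since $l\le m$, and so it witnesses at most two hits. A simple graph whose spanning forest has $s$ edges has at most $s^2$ edges. Hence, if there are $2s^2$ hits, some $s$ witnesses form a forest. There are at most $(6m^2)^s$ choices of their triples $(i,j,l)$. Removing leaves one at a time shows that the $s$ inequalities for a given forest hold with probability at most $(3/B)^s$.

For large $\lambda$ we have $18m^2/B\le\lambda^{-1/5}$. Take $s=\lceil10V\rceil+5$. The probability that some vector has $2s^2$ hits is then at most $\lambda^{2V-s/5}\le1/\lambda$. Thus the expected maximum number of hits is at most $2s^2+1$, for every $t$.

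For each of the finitely many outcomes $D$, choose a curve $Q_D$ that attains $\mu(D)$ within $1/m$. If $Q_D(h_j)\in A_D(h_j)$, then $j$ is a hit for the member of $\mathcal G$ that approximates $Q_D$. Integrating over $t$, and allowing $1/m$ for the interval $(0,1/m]$, gives $\E\,\mu(D)\le(2s^2+3)/m$. This proves the first assertion.

\emph{Negative binomial cut-points:} Use the coordinates $\log h,\log\xi_1,\log\xi_2$. The pmf at $z$ is
\[
\Big(\frac{\xi_2}{h+\xi_2}\Big)^{\xi_1}\frac{\xi_1(\xi_1+1)\cdots(\xi_1+z-1)}{z!}\Big(\frac h{h+\xi_2}\Big)^z.
\]
It is a polynomial of degree at most $3z+1$ in the Pfaffian chain
\[
h,\quad\xi_1,\quad\xi_2,\quad(h+\xi_2)^{-1},\quad\log(h+\xi_2),\quad\{\xi_2/(h+\xi_2)\}^{\xi_1}.
\]
Take $\mathcal G$ to be the curves $\min(Q,\lambda)$ themselves. For $y<\lambda$, the condition $G(h)\le y$ reads $F(y;h,\xi)\ge u$. The theorem of Karpinski and Macintyre gives $V\le C\log\lambda$.

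\emph{Poisson and generalised Poisson cut-points:} Put $\theta=h\xi_1/\xi_2$ and $a=1/\xi_2-1$. The weights
\[
p_z=\theta(\theta-az)^{z-1}e^{-(\theta-az)}/z!\quad\text{if }az<\theta,\qquad p_z=0\quad\text{otherwise},
\]
give $F(y)=P_y/S$, where $P_y=\sum_{z\le y}p_z$ and $S=\sum_zp_z$. The Poisson case is $a=0$. For $a\le0$ we have $S=1$ \citep{CF92}, and we set $\tilde F=F$.

For $a>0$ the number of terms in $S$ is unbounded, so we modify the normalisation. Put $T=\lambda^4$. Set $\tilde F(y)=P_y/P_T$ if $\theta\le\max(aT,\lambda^2)$, and $\tilde F(y)=P_y$ otherwise. Let $G(h)$ be the least $y<\lambda$ with $\tilde F(y)\ge u$, or $\lambda$ if there is none. The condition $G(h)\le y$ is a Boolean combination of at most $\lambda^C$ polynomial conditions of degree at most $\lambda^C$ in $y$, $u$ and the chain $\theta,1/\xi_2,e^{-\theta},e^a$. Its VC dimension is therefore at most $C\log\lambda$.

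To show that $G$ is within one of $\min(Q,\lambda)$, it suffices to check that
\begin{equation}\label{shift}
F(y)\le\tilde F(y+1)\quad\text{and}\quad\tilde F(y)\le F(y+1),\qquad y<\lambda.
\end{equation}
If $\theta\le aT$, then $\tilde F=F$. If $aT<\theta\le\lambda^2$, then $a\le1$ and $p_{z+1}\le e\lambda^2p_z/(z+1)$. Hence, for $y<\lambda$,
\[
0\le S-P_T\le p_{y+1}\sum_{k>T-\lambda}(e\lambda^2)^k/k!\le p_{y+1},
\]
which gives $P_y/S\le P_y/P_T\le P_{y+1}/S$.

Finally, let $\theta>\max(aT,\lambda^2)$. For $z<\lambda$ we have $p_{z+1}/p_z\ge e^a\theta(1-\lambda/T)^\lambda/\lambda\ge e^a$, so $P_{y+1}\ge e^aP_y$. Then (\ref{shift}) follows once we know that $e^{-a}\le S\le e^a$.

To see this, consider a counter that is fed by a unit Poisson process, is open at time zero, and is blocked for a time $a$ after each arrival that it registers. It is open at time $t$ with probability
\[
O(t)=\sum_{z:\,az\le t}e^{-(t-az)}(t-az)^z/z!.
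\]
It is certainly open if there was no arrival in $(t-a,t]$, so $e^{-a}\le O(t)\le1$. Writing the first factor of $p_z$ as $(\theta-az)+az$ gives $S=O(\theta)+aO(\theta-a)$. Therefore $e^{-a}\le S\le1+a\le e^a$.
\end{proof}

\end{document}
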